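# When Ratings Overturn History: Reputation and Pricing Dynamics of Two Far-Sighted Sellers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether price competition lets a better-rated seller overturn an established reputation. We use the market of Ma, Huang, Başar, Liu and Chen, with two sellers of unlimited capacity, one buyer per time slot, and below-cost prices allowed. We assume that the more reputable seller can always sell at a profit. A seller's reputation is proportional to his rating times a function $f$ of his transaction count, where $f$ is increasing, unbounded and satisfies $f(k+1)/f(k)\to1$. Sellers foresee how every sale changes both reputations. We show that the cautious finite-horizon equilibria have unique payoffs, which converge to those of a stationary equilibrium in which one seller serves every buyer. We then identify that seller. Under a common discount factor $\delta$, the better-rated seller wins from each initial state once $\delta$ is close enough to one if and only if $\sum_k1/f(k)=\infty$. Under the Pólya urn rule $f(k)=k$, a newcomer with rating $\omega_1$ displaces an incumbent with rating $\omega_2<\omega_1$ exactly when the incumbent's count is below a threshold, which is asymptotic to a constant times $(1-\delta)^{-(1-\omega_2/\omega_1)}$. The proofs rest on a discrete conservation law for equilibrium profits.

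## I. Introduction

### A. Background and Motivation

Online reputations reward both good ratings and past sales. A newcomer may therefore have the better rating and still be unable to attract buyers. Whether such an accident of history can last is an old question. Arthur [2] showed that increasing returns can lock a market into an inferior product. Liebowitz and Margolis [3] objected that the owner of the better product can profit by paying to break the lock-in. However, the incumbent can also pay to defend it.

Ma et al. [1] built a market model in which this question can be posed precisely. Reputations follow a Pólya urn formula, and sellers compete through prices. Their simulations suggest that ratings matter more than transaction histories in the long run. Because the full dynamic game is difficult, their sellers plan as if reputations will never change. This assumption removes the motive to invest in a reputation, and also the motive to stop a rival from building one.

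### B. Model and Problem Formulation

We remove that assumption for two sellers with unlimited capacity. One buyer arrives in each slot, each buyer served adds one transaction to a seller's record, and prices may fall below cost. We also allow a reputation rule $f$ more general than the linear rule of [1]. We ask two questions:

- *Ratings or history:* Under which reputation rules can a patient, better-rated seller overcome any initial deficit?
- *Size of the barrier:* For a given level of patience, how large a deficit can he overcome?

### C. Solutions and Contributions

We study the limit of cautious finite-horizon equilibria, under the assumptions of Section III. Let $H=1/(1-\delta)$ be the sellers' effective horizon. Our contributions are as follows.

- *Equilibrium (Theorem 1):* The limit payoffs exist and are unique for all discount factors. The seller who serves the first buyer serves all later buyers.
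- *Criterion for lock-in (Theorem 2):* With equal patience and $\sum 1/f=\infty$, the better-rated seller wins from any given state once $H$ is large. If $\sum1/f<\infty$, history matters at every level of patience, and we give the limiting profits in closed form.
- *Power law for the Pólya urn (Theorem 3):* Let $f(k)=k$, let sellers be equally patient, and let $\theta=\omega_2/\omega_1<1$. For large $H$, the largest record that a seller with $m$ transactions can overturn is of order $m^\theta(m+H)^{1-\theta}$. We give exact asymptotics for $m=o(H)$, and also treat unequal patience.

We do not treat three or more sellers, and we do not classify the other equilibria of the infinite-horizon game.

Section II reviews the literature, and Section III presents the model. Section IV solves the game, Section V derives the conservation law, and Section VI analyzes patient sellers. Section VII concludes. Proofs are in the appendices.

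## II. Literature Review

### A. Cumulative Advantage without Prices

In an urn that draws color $i$ with probability proportional to $\omega_if(X_i)$, one color eventually receives every ball if and only if $\sum1/f<\infty$. This follows from Rubin's exponential embedding, published in [4]. Jiang et al. [5] use the embedding to study the duration of such competitions. These models have no strategic agents. We obtain the same summability criterion from a deterministic pricing game.

### B. Dynamic Price Competition

Strategic pricing under increasing returns has been studied for conformity effects [6], sponsored technologies [7], learning curves [8], [10], and networks [9]. This work includes conditions under which a lead tends to grow, and numerical studies of equilibria.

The closest result on quality versus history is due to Halaburda, Jullien and Yehezkel [11]. Their finite-horizon equilibrium is efficient when platforms are patient, while their infinite-horizon game has multiple equilibria. Their state records which platform won the previous period, so a single win transfers the whole advantage. Here the advantage accumulates without bound, and patience need not overcome it. To our knowledge, neither the criterion in Theorem 2 nor the power law in Theorem 3 has been obtained for strategic sellers.

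### C. Sequential Auctions and Conservation Laws

Our backward induction follows the analysis of two-bidder sequential auctions by Gale and Stegeman [12]; see also [13]. Regions in which one rival gives up appear in the race of Harris and Vickers [14]. Our caution requirement is a weak form of the one introduced by Bergemann and Välimäki [15].

The leading part of our recursion is the Engquist–Osher scheme [16] for a conservation law with absolute-value flux. Our uniqueness proof adapts the $\ell^1$ contraction property of such schemes [17]. We use these ideas, but the proofs below do not rely on any cited theorem.

## III. System Model

### A. Interactions between Sellers and Buyers

There are two sellers. We write $i$ for either one and $j$ for his rival. In each slot, seller $i$ has a reputation $r_i$ and announces a price $p_i\in(0,\rho r_i]$. As in [1], the buyer's payoff from an amount $x$ is $\rho\log(1+r_ix)-p_ix$, and each unit costs $c>0$ to produce.

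We describe a price by the *offer* $z_i=\rho r_i/p_i-1\ge0$. A buyer who chooses seller $i$ buys $z_i/r_i$ units and obtains $\rho[\log(1+z_i)-z_i/(1+z_i)]$. He therefore chooses the higher offer. The chosen seller earns

$$\pi_i(z)=R(z)-c_iz,\qquad R(z)=\frac{\rho z}{1+z},\qquad c_i=\frac{c}{r_i}.\tag{1}$$

His record then grows by one. We count an accepted offer $z=0$ as a transaction, although this never occurs in equilibrium.

We assume $\rho>2c$, so that a seller with reputation at least $1/2$ can sell at a profit. No seller earns more than $\pi^*=(\sqrt\rho-\sqrt c)^2$ in a slot.

### B. Seller Reputation

The state $s=(m,n)$, with $m,n\ge1$, lists the two records. Its *level* is $m+n$. A sale by seller $i$ moves the state to $s+e_i$, where $e_i$ is the $i$th unit vector. Given fixed ratings $\omega_1,\omega_2>0$, reputations are

$$r_i=\frac{w_i}{w_1+w_2},\qquad w_1=\omega_1f(m),\quad w_2=\omega_2f(n).\tag{2}$$

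Throughout, $f$ is positive, strictly increasing and unbounded, and $f(k+1)/f(k)\to1$. The model of [1] has $f(k)=k$. With $q_i=w_j/w_i$, we have

$$c_i=c(1+q_i),\qquad w_1c_1=w_2c_2.\tag{3}$$

### C. The Game

**Game 1** (Far-Sighted Seller Competition Game).

- *Players:* the two sellers.
- *Strategies:* each seller chooses an offer in each slot as a function of the history.
- *Payoffs:* seller $i$ receives the sum of his profits over $T\le\infty$ slots, discounted by $\delta_i\in[0,1)$, with reputations updated by (2).

An *equilibrium* is a pure subgame perfect equilibrium, including a rule for the buyer's choice between equal offers. It is *cautious* if, after every history, the seller who is not chosen would be no worse off had the buyer accepted his offer.

We write $H_i=1/(1-\delta_i)$, $y^+=\max\{y,0\}$ and $y^-=(-y)^+$. The letter $C$ denotes positive constants that may change from line to line and never depend on the state or on the horizon scale $H$ of Section V. We write $A\asymp B$ if $B/C\le A\le CB$.

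## IV. Equilibrium with Far-Sighted Sellers

### A. Single-Slot Game Analysis

Fix a state. The function $\pi_i$ is strictly concave, with maximizer $z_i^{\rm mon}=(\sqrt{\rho/c_i}-1)^+$. Let $\bar\pi_i(z)=\max_{z'\ge z}\pi_i(z')$.

For a future gain $g\ge0$, let $b_i(g)$ be the largest root of $\pi_i(z)+g=0$. This break-even offer is continuous, increasing in $g$ and nonincreasing in $c_i$. Also $b_i(0)=(\rho/c_i-1)^+\ge z_i^{\rm mon}$. By strict concavity,

$$\bar\pi_i(z)+g\ \text{ has the same sign as }\ b_i(g)-z.\tag{4}$$

**Lemma 1.** *Suppose that being chosen raises each seller's discounted continuation payoff by $g_1\ge0$ and $g_2\ge0$, respectively. Then a cautious equilibrium of the slot exists. In every such equilibrium, the chosen seller $i$ satisfies $b_i(g_i)\ge b_j(g_j)$, offers $\max\{b_j(g_j),z_i^{\rm mon}\}$, and earns $\bar\pi_i(b_j(g_j))$ in the slot.*

*Proof.* See Appendix A.

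If the rival has no future gain at stake, seller $i$ earns $\bar\pi_i(b_j(0))=G(q_i)$ by serving the buyer, where

$$G(q)=\max_{z\ge b(q)}\{R(z)-c(1+q)z\},\qquad b(q)=\Big(\frac{\rho q}{c(1+q)}-1\Big)^+.$$

**Lemma 2.** *We have $G(0)=\pi^*$, $G(1)=0$, and $G(q)-G(q')\asymp q'-q$ for $0\le q<q'$.*

*Proof.* See Appendix A.

### B. Dynamic Game Analysis

For a pair $V=(V_1,V_2)$ of nonnegative functions of the state, define

$$\beta_i(s)=b_i\big(\delta_iV_i(s+e_i)\big),\qquad(\Phi V)_i(s)=\big[\bar\pi_i(\beta_j(s))+\delta_iV_i(s+e_i)\big]^+,\tag{5}$$

where $b_i$ and $\bar\pi_i$ are evaluated at $s$. By (4), $(\Phi V)_i(s)>0$ if and only if $\beta_i(s)>\beta_j(s)$. In particular, at most one component of $\Phi V$ is positive at each state. Since $\beta_j\ge b_j(0)$,

$$(\Phi V)_i(s)\le\big[G(q_i(s))+\delta_iV_i(s+e_i)\big]^+,\quad\text{with equality if }V_j(s+e_j)=0.\tag{6}$$

**Theorem 1.** *Under the assumptions of Section III, the following hold.*

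*(a) For finite $T$, Game 1 has a cautious equilibrium, and every cautious equilibrium has payoffs $V^T=\Phi^T0$.*

*(b) As $T\to\infty$, $V^T$ converges pointwise to the unique solution of $V=\Phi V$ with $0\le V_i\le\pi^*H_i$. This solution is the payoff of a stationary cautious equilibrium of the infinite-horizon game.*

*(c) In that equilibrium, the seller who serves the first buyer serves every buyer. The threshold*
$$n^*(m)=\min\{n\ge1:V_1(m,n)=0\}$$
*is finite, nondecreasing and unbounded. If $n<n^*(m)$, then $V_1(m,n)>0$ and seller 1 wins. If $n>n^*(m)$, then $V_2(m,n)>0$ and seller 2 wins.*

*Proof.* See Appendix B.

From now on, $V$ denotes this solution, and "wins" refers to this equilibrium. For $n\ne n^*(m)$, the winner is also the only seller with a positive payoff in every cautious equilibrium of every sufficiently long finite game.

Suppose that the winner $i$ would still have a positive payoff after conceding one buyer. The proof shows that he then charges $\min\{cr_i/r_j,\sqrt{c\rho r_i}\}$. This is the single-slot price of [1] without the floor at cost and the minimum price increment. A winning entrant thus sells at a loss until his reputation catches up.

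## V. A Conservation Law for Profits

To let both sellers become patient, we write $H_i=\mu_iH$ with fixed $\mu_1,\mu_2>0$, and assume $H_i\ge2$. Equal patience is the case $\mu_1=\mu_2=1$. Define

$$\gamma_i=\mu_i\omega_i,\qquad h_i(k)=\frac1{\gamma_if(k)},\qquad v_i=\frac{V_i}{\pi^*H_i}\in[0,1].$$

Seller $i$'s normalized profit from serving every buyer, against a rival with no future gain at stake, is

$$a_i(s)=\frac1{\pi^*H_i}\sum_{k\ge0}\delta_i^k\,G\big(q_i(s+ke_i)\big)\le1.\tag{7}$$

By Lemma 2,

$$1-a_1(m,n)\asymp\frac{f(n)}H\sum_{k\ge0}\frac{\delta_1^k}{f(m+k)},\tag{8}$$

and symmetrically for $a_2$. In particular, $a_i(s)\to1$ for each fixed $s$ as $H\to\infty$.

We combine the two payoffs into one signed quantity,

$$d(m,n)=h_2(n)v_1(m,n)-h_1(m)v_2(m,n).$$

Since $v_1v_2=0$, we have $d^+=h_2v_1$ and $d^-=h_1v_2$.

**Lemma 3.** *At every state $s=(m,n)$,*
$$d(s)=d^+(s+e_1)-d^-(s+e_2)+\eta(s),\qquad|\eta(s)|\le C\,\frac{h_1(m)+h_2(n)}H.\tag{9}$$

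*Proof.* See Appendix C.

Intuitively, the costs of a price war can be of order $H$, but by (3) they cancel exactly in $d$. Only terms of the size of one slot's revenue remain.

We apply (9) along the *frontier*

$$\mathcal F=\{(m,n):n^*(m)-1\le n<n^*(m+1)\}.$$

By Theorem 1(c), $\mathcal F$ is an infinite lattice path whose first state has $m=1$ or $n=1$. From $(m,n)$, it takes a *2-step* to $(m,n+1)$ if $n+1<n^*(m+1)$. Otherwise it takes a *1-step* to $(m+1,n)$.

**Lemma 4.** *For $u\in\mathcal F$, both $a_1(u+e_1)$ and $a_2(u+e_2)$ are nonnegative. If $s$ precedes $s'$ on $\mathcal F$, then*
$$d(s)-d(s')=\sum_{\text{2-steps}}h_2(n)\,a_1(u+e_1)-\sum_{\text{1-steps}}h_1(m)\,a_2(u+e_2)+\sum_{\text{all steps}}\eta(u),\tag{10}$$
*where $u=(m,n)$ runs over the starting states of the steps from $s$ to $s'$.*

*Proof.* See Appendix C.

## VI. Patient Sellers

### A. General Reputation Rules

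**Theorem 2.** *Let $H\to\infty$ with all other parameters fixed.*

*(a) Suppose that $\sum_k1/f(k)=\infty$, $\omega_1>\omega_2$ and $\mu_1\ge\mu_2$. Then $n^*(1)\to\infty$. Hence, for each initial state, seller 1 wins for all sufficiently large $H$.*

*(b) Suppose that $\sum_k1/f(k)<\infty$, and let $\tau_i(k)=\sum_{l\ge k}h_i(l)$. Then*
$$v_1(m,n)\longrightarrow\min\Big\{1,\ \frac{(\tau_2(n)-\tau_1(m))^+}{h_2(n)}\Big\},\tag{11}$$
*and symmetrically for $v_2$. Hence seller 1 wins for all large $H$ if $\tau_1(m)<\tau_2(n)$, and seller 2 does so if $\tau_2(n)<\tau_1(m)$.*

*Proof.* See Appendix D.

In case (b), $\tau_2(n)\to0$. A sufficiently long record therefore protects the incumbent against a given entrant, however patient the sellers become. For equally patient sellers, the two parts give the criterion stated in the abstract.

Part (b) has a direct counterpart in the urn without prices. In Rubin's embedding, the winning color is the one with the smaller random explosion time. With equal patience, $\tau_1(m)$ and $\tau_2(n)$ are exactly the means of these times. Price competition selects the seller with the smaller mean.

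### B. The Pólya Urn Rule

Let $\psi$ be the digamma function, so that $\psi(k+1)-\psi(k)=1/k$ and $|\psi(k)-\log k|\le1/k$.

**Theorem 3.** *Let $f(k)=k$ and $\theta=\gamma_2/\gamma_1<1$.*

*(a) For all sufficiently large $H$, uniformly in $m\ge1$,*
$$n^*(m)\asymp m^\theta(m+H)^{1-\theta}.\tag{12}$$

*(b) There is a constant $\kappa\in(0,\infty)$, depending only on $\rho,c,\omega_1,\omega_2,\mu_1,\mu_2$, such that whenever $H\to\infty$ and $m=o(H)$,*
$$n^*(m)=(\kappa+o(1))\,H^{1-\theta}e^{\theta\psi(m)}.\tag{13}$$

*Proof.* See Appendix E.

Intuitively, when $a_1$ and $a_2$ are close to one, (10) makes the frontier follow $dn/dm\approx\theta n/m$. With equal patience, this is the mean flow of the urn without prices. The frontier follows this flow until the records are of order $H$, at which point they are comparable.

The theorem has three consequences.

First, a newcomer needs a horizon of order $n^{1/(1-\theta)}$ to displace an equally patient incumbent with a large record $n$. The exponent does not depend on $\rho$ or $c$. For ratings $4.9$ and $4.5$, it equals $12.25$. Ratings prevail in the limit, but close ratings require an enormous horizon.

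Second, patience can substitute for ratings. The seller who prevails in the limit is the one with the larger $\omega_i/(1-\delta_i)$.

Third, the winner need not be the seller to whom the market is worth more. With equal patience, (8) gives $a_1(m,n)<a_2(m,n)$ whenever $n\ge Cm$. Nevertheless, seller 1 wins up to the much larger threshold (12).

### C. Comparison of Rules

**Corollary 1.** *Let $f(k)=k^\alpha$ with $\alpha>0$, let the sellers be equally patient, and let $\omega_1>\omega_2$. As $H\to\infty$, the threshold $n^*(1)$ behaves as in Table I.*

*Proof.* See Appendix F.

**Table I: The record that a better-rated newcomer can overturn**

| Reputation rule | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| Order of $n^*(1)$ | $H$ | $H^{1-\omega_2/\omega_1}$ | $1$ |

Thus the rule of [1] is critical among power rules. It is the only one for which the ratings determine the exponent.

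## VII. Conclusion

We solved the pricing game between two sellers who foresee the evolution of their reputations, in the limit of cautious finite-horizon equilibria. Patient competition removes lock-in exactly when the reciprocals of the reputation weights have a divergent sum. Under the Pólya urn rule, it does so at a polynomial rate set by the ratio of the ratings.

The analysis uses the buyer's elastic demand and the freedom to price below cost. Larger markets remain open, because a losing seller can then care which rival wins. Limited capacities and batches of buyers are further directions.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Write $b_i=b_i(g_i)$, and measure each payoff relative to not being chosen. Suppose that $i$ is chosen at offer $z$.

Offering zero gives him a nonnegative payoff, so $z\le b_i$. If $z<b_j$, then by (4) seller $j$ gains by outbidding him. Hence $b_j\le z\le b_i$.

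By caution, $j$ offers at most $b_j$. Seller $i$ can therefore secure a profit arbitrarily close to $\bar\pi_i(b_j)$, and he cannot earn more because $z\ge b_j$. Strict concavity gives $z=\max\{b_j,z_i^{\rm mon}\}$.

For existence, take $i$ with $b_i\ge b_j$. Let $j$ offer $b_j$, let $i$ offer $\max\{b_j,z_i^{\rm mon}\}$, and break ties in favor of $i$. By (4), this is a cautious equilibrium. ∎

*Lemma 2.* The maximizer defining $G(q)$ is
$$z(q)=\max\Big\{b(q),\ \Big(\sqrt{\tfrac{\rho}{c(1+q)}}-1\Big)^+\Big\}.$$
Considering $q\le1$ and $q\ge1$ separately gives $z(q)\ge z_0:=\sqrt{\rho/(2c)}-1>0$. Since $b$ is nondecreasing, $z(q')$ is feasible at $q<q'$. Thus $G(q)\ge G(q')+cz_0(q'-q)$.

On $[0,1]$, the function $z(q)$ is Lipschitz, and so is $G$. For $q\ge1$, we have $z(q)=b(q)$ and $G(q)=(1-q)(\rho-c-c/q)$, which is also Lipschitz. The values at $0$ and $1$ follow by substitution. ∎

## Appendix B: Proof of Theorem 1

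**Step 1: Monotonicity.** Induction in (5) gives $0\le V_i^T\le\pi^*H_i$, together with the following property.

**(M)** $V_i^T$ is nondecreasing in seller $i$'s record and nonincreasing in seller $j$'s record.

Indeed, raising $i$'s record weakly raises $\bar\pi_i$ and $V_i^T(s+e_i)$, and weakly lowers $\beta_j$. Raising $j$'s record does the opposite.

We also claim that
$$V_i^{T+1}(s)\ge V_i^T(s+e_j).\tag{14}$$
We use induction on $T$, and may assume that the right side is positive. Then $T\ge1$ and $V_j^T(s+e_j)=0$. By (6), Lemma 2 and the induction hypothesis,
$$\begin{aligned}V_i^{T+1}(s)&\ge G(q_i(s))+\delta_iV_i^T(s+e_i)\\&\ge G(q_i(s+e_j))+\delta_iV_i^{T-1}(s+e_i+e_j)\ \ge\ V_i^T(s+e_j).\end{aligned}$$

**Step 2: Backward induction.** Suppose that part (a) holds for $T$. With $T+1$ slots left, the gain from being chosen is $g_i=\delta_i[V_i^T(s+e_i)-V_i^T(s+e_j)]$. It is nonnegative by (M), so Lemma 1 applies.

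*Case I: $V_1^T(s+e_2)=V_2^T(s+e_1)=0$.* A seller who is not chosen gets zero, and $b_i(g_i)=\beta_i$. Lemma 1 gives the payoffs $\Phi V^T$.

*Case II: $V_i^T(s+e_j)>0$ for some $i$.* Then $V_j^T(s+e_j)=0$, and $V_j^T(s+e_i)=0$ by (M). Thus $g_j=0$. By (6) and (14),
$$V_i^{T+1}(s)=G(q_i(s))+\delta_iV_i^T(s+e_i)>\delta_iV_i^T(s+e_j).$$
This says that $\bar\pi_i(b_j(0))+g_i>0$. By (4) and Lemma 1, seller $i$ is chosen at the offer $\max\{b_j(0),z_i^{\rm mon}\}$ and receives $V_i^{T+1}(s)$. Seller $j$ receives $0=V_j^{T+1}(s)$.

This proves part (a). In both cases, the seller who is not chosen has payoff zero.

**Step 3: Uniqueness.** Let $V$ and $\tilde V$ be two solutions with the stated bounds, and fix $\epsilon>0$.

We first show that, at all sufficiently high levels, $q_i(s)>1+\epsilon$ implies $V_i(s)=\tilde V_i(s)=0$. Choose $K$ with $K|G(1+\epsilon/2)|>\pi^*H_i$. At high levels, $q_i(s)>1+\epsilon$ implies $q_i(s+ke_i)\ge1+\epsilon/2$ for $0\le k\le K$. This follows from $f(k+1)/f(k)\to1$ when $i$'s record is large, and from the unboundedness of $f$ otherwise. If $V_i(s)>0$, repeated use of (6) gives $V_i(s+Ke_i)\ge K|G(1+\epsilon/2)|$, a contradiction. The same holds for $\tilde V$.

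Now fix a state with $q_i\le1+\epsilon$. For $g>0$, the slope of $g\mapsto\bar\pi_i(b_j(g))$ has absolute value
$$\frac{(c_i-R'(z))^+}{c_j-R'(z)},\qquad z=b_j(g).$$
If $c_i\le c_j$, this is at most $c_i/c_j=q_i$. Otherwise $c_j<2c$, and $R'(z)\le R'(b_j(0))=c_j^2/\rho\le(2c/\rho)c_j$. The slope is then at most
$$L:=1+\frac{\epsilon}{1-2c/\rho}.$$
In both cases it is at most $Lq_i$. Hence the function $\phi_i(g_1,g_2)=[\bar\pi_i(b_j(g_j))+g_i]^+/w_j$ satisfies
$$|\phi_i(g)-\phi_i(\tilde g)|\le L\Big(\frac{|g_1-\tilde g_1|}{w_2}+\frac{|g_2-\tilde g_2|}{w_1}\Big).\tag{15}$$

Let $E_i=|V_i-\tilde V_i|/w_j$. At a state of high level, put $g_k=\delta_kV_k(s+e_k)$ and $\tilde g_k=\delta_k\tilde V_k(s+e_k)$ for $k=1,2$. We claim that $E_1(s)+E_2(s)$ is at most the right side of (15).

If one seller has value zero in both solutions, apply (15) to the other seller $i$. This is valid when $q_i\le1+\epsilon$, and otherwise $E_i(s)=0$.

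In the remaining case, different sellers have positive values in the two solutions, so $q_1,q_2\le1+\epsilon$. The segment from $g$ to $\tilde g$ contains a point at which the break-even offers coincide. There $\phi_1=\phi_2=0$. Apply (15) on each of the two pieces and add. This proves the claim.

Since $w_j$ is the same at $s$ and $s+e_i$, we obtain
$$E_1(s)+E_2(s)\le L\max\{\delta_1,\delta_2\}\,\big[E_1(s+e_1)+E_2(s+e_2)\big].$$
Choose $\epsilon$ so that $\lambda=L\max\{\delta_1,\delta_2\}<1$. Let $\Sigma_t$ be the sum of $E_1+E_2$ over level $t$. Then $\Sigma_t\le\lambda\Sigma_{t+1}$ for large $t$, while $\Sigma_t=O(t)$. Thus $\Sigma_t=0$ for large $t$. The recursion then gives $V=\tilde V$ at all lower levels.

**Step 4: Convergence.** Let $U^N(m,n)=V^{N-m-n}(m,n)$ for $m+n\le N$, and let $U^N=0$ at higher levels. Then $U^N=\Phi U^N$ below level $N$. By boundedness and continuity, pointwise limit points exist and are solutions. Step 3 therefore gives $V^T\to V$.

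Properties (M) and (14) pass to the limit, so Step 2 applies with continuation payoffs $V$. Play the resulting equilibrium of the slot at each state. For any deviation, the current profit plus the discounted continuation value is at most $V_i$, with equality under equilibrium play. Iterating, and using that $V_i$ is nonnegative and bounded, proves part (b).

**Step 5: The threshold.** We claim that
$$V_j(s)=0\quad\Longrightarrow\quad V_i(s+e_i)>0.\tag{16}$$
If $V_j(s)=0$, then $\beta_i(s)\ge\beta_j(s)$. Moreover $\beta_i(s)>0$, because $\min\{c_1,c_2\}\le2c<\rho$. On moving to $s+e_i$, the cost $c_i$ strictly falls. Together with (M), this shows that $\beta_i$ strictly rises and $\beta_j$ does not rise. This proves (16).

The seller who is not chosen has payoff zero, so (16) shows that the chosen seller is chosen again.

By (6) and Lemma 2, $V_i(s)=0$ whenever $q_i(s)$ is large enough. Hence $n^*(m)$ is finite. For fixed $n$, we have $V_2(m,n)=0$ for large $m$, so (16) gives $n^*(m)\to\infty$. The remaining statements follow from (M) and (16). ∎

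## Appendix C: Proofs of Lemmas 3 and 4

*Lemma 3.* Let $z=\min\{\beta_1(s),\beta_2(s)\}$. By (4) and (5), both sellers satisfy $V_i(s)=\bar\pi_i(z)+\delta_iV_i(s+e_i)$.

We have $0\le\bar\pi_i(z)+c_iz\le\rho$ and $0\le(1-\delta_i)V_i\le\rho$. Therefore
$$V_i(s)=V_i(s+e_i)-c_iz+\xi_i,\qquad|\xi_i|\le\rho.$$
Multiply the equation for seller 1 by $h_2(n)/(\pi^*H_1)$, multiply the equation for seller 2 by $h_1(m)/(\pi^*H_2)$, and subtract. By (3), $h_2c_1/H_1=h_1c_2/H_2$, so the terms in $z$ cancel. This gives (9). ∎

*Lemma 4.* Let $u\in\mathcal F$. Then $V_1(u+e_1)>0$, so $V_2(u+e_1)=0$. Also $V_1(u+e_2)=0$.

For each $i$, property (M) shows that $V_j$ vanishes on the ray $\{u+ke_i:k\ge1\}$. On this ray $\beta_i\ge\beta_j$, so the positive part in the equation for $V_i$ can be dropped. Iterating along the ray gives
$$0\le v_i(u+e_i)\le a_i(u+e_i).$$
The upper bound is an equality if $V_j(u+e_1+e_2)=0$, since then $\beta_j=b_j(0)$ on the whole ray. This condition holds with $i=1$ when $u$ starts a 2-step, and with $i=2$ when $u$ starts a 1-step.

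Hence (9) gives
$$d(u)-d(u+e_2)=h_2(n)a_1(u+e_1)+\eta(u)\quad\text{on a 2-step},$$
$$d(u)-d(u+e_1)=-h_1(m)a_2(u+e_2)+\eta(u)\quad\text{on a 1-step}.$$
Summing proves (10). ∎

## Appendix D: Proof of Theorem 2

**Part (a).** Seller 1's reputation at $(m,n)$ exceeds seller 2's reputation at $(n,m)$, and $\delta_1\ge\delta_2$. Induction in (5) therefore gives $V_1^T(m,n)\ge V_2^T(n,m)$, and the same holds for $V$.

At $(m,m)$, seller 1 thus has a strictly lower $c_i$ and a weakly larger continuation gain. Hence $\beta_1>\beta_2$ and $n^*(m)>m$. It follows that
$$\mathcal F\subset\{m\le n\},\quad\text{and }\mathcal F\text{ starts at }(1,n_0)\text{ with }n_0=n^*(1)-1.\tag{17}$$

Suppose that $n_0\le K$ along a sequence $H\to\infty$. Fix $N>K$, and follow $\mathcal F$ until its second coordinate reaches $N$. By (17), all visited states lie in $[1,N]^2$. On this finite set, $a_i(u+e_i)\to1$ and $\eta\to0$. Since $|d|\le h_1(1)+h_2(1)$, equation (10) yields
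$$\sum_{k=K}^{N-1}\frac1{\gamma_2f(k)}-\sum_{k=1}^{N-1}\frac1{\gamma_1f(k)}\le2\big(h_1(1)+h_2(1)\big).$$
Because $\gamma_1>\gamma_2$ and the series diverges, this fails for large $N$. Hence $n^*(1)\to\infty$.

**Part (b).** Since $R$ is increasing, $\bar\pi_1(z)\ge\bar\pi_1(0)-c_1z\ge G(q_1)-c_1z$. Also,
$$c_2\beta_2=R(\beta_2)+\delta_2V_2(s+e_2)\le\rho+\delta_2\rho H_2=\rho H_2.$$
Thus $V_1(s)\ge G(q_1)+\delta_1V_1(s+e_1)-\rho H_2c_1/c_2$. Iterating, and using $H_2c_1/(H_1c_2)=h_1/h_2$, gives
$$v_1(m,n)\ge a_1(m,n)-\frac{\rho}{\pi^*}\,\frac{\tau_1(m)}{h_2(n)}.$$

Let $(\bar v_1,\bar v_2)$ be any pointwise limit point as $H\to\infty$. The last inequality shows that $\bar v_1(m,n)\to1$ as $m\to\infty$. Symmetrically, $\bar v_2(m,n)\to1$ as $n\to\infty$. By (9),
$$h_2(l)\,[\bar v_1(k,l)-\bar v_1(k+1,l)]=h_1(k)\,[\bar v_2(k,l)-\bar v_2(k,l+1)].$$
Sum over $m\le k<N$ and $n\le l<N$, and let $N\to\infty$. Dominated convergence gives
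$$\sum_{l\ge n}h_2(l)\bar v_1(m,l)-\sum_{k\ge m}h_1(k)\bar v_2(k,n)=\tau_2(n)-\tau_1(m).$$

By (M), the first sum is positive only if $\bar v_1(m,n)>0$, and the second only if $\bar v_2(m,n)>0$. These cannot both happen. Hence the first sum equals $(\tau_2(n)-\tau_1(m))^+$. Subtracting the same identity at $n+1$ gives (11). Every limit point has this value, so the limit exists. ∎

## Appendix E: Proof of Theorem 3

**Step 1: States of high level.** For $f(k)=k$, we have $\sum_k\delta_i^k/(m+k)\asymp\log(1+H/m)$. To see this, split the sum at $k=H_i$. In the first part, $1/4\le\delta_i^k\le1$. The second part is at most $H_i/(m+H_i)\le\log(1+H_i/m)$. Thus (8) gives
$$1-a_1(m+1,n)\asymp\frac nH\log\Big(1+\frac Hm\Big),\qquad1-a_2(m,n+1)\asymp\frac mH\log\Big(1+\frac Hn\Big).\tag{18}$$
By Lemma 4, both left sides are at most one on $\mathcal F$.

Fix $\epsilon>0$, and consider a frontier state of level at least $\epsilon H/2$. Suppose that $n\ge m$; the other case is symmetric. Then (18) bounds $\log(1+H/m)$, so $m\ge H/C_\epsilon$. Using $\log(1+H/m)\ge H/(m+H)$ in (18) also gives $n\le C(m+H)$. Therefore
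$$m\asymp n\ \text{ on }\mathcal F\text{ at levels at least }\epsilon H/2,\tag{19}$$
with constants depending on $\epsilon$.

The first state of $\mathcal F$ has a coordinate equal to one. For large $H$, its level is therefore below $\epsilon H/2$, and $\mathcal F$ has a state $s_\epsilon$ of level $\lfloor\epsilon H\rfloor$.

**Step 2: An almost conserved quantity.** Define
$$\Lambda(m,n)=\frac{\psi(n)-\log H}{\gamma_2}-\frac{\psi(m)-\log H}{\gamma_1}.$$
It rises by $h_2(n)$ on a 2-step and falls by $h_1(m)$ on a 1-step. Let $0<\epsilon\le1/2$, and let $s\in\mathcal F$ have level at most $\epsilon H$. By (9), (10) and (18),
$$|\Lambda(s)-\Lambda(s_\epsilon)|\le|d(s)|+|d(s_\epsilon)|+\frac CH\sum\Big[1+\log\Big(1+\frac Hm\Big)+\log\Big(1+\frac Hn\Big)\Big],$$
where the sum is over the steps from $s$ to $s_\epsilon$.

At level $t\le H$, the larger coordinate is at least $t/2$. Its logarithmic term is thus at most $\log(3H/t)$. By the definition of $\Lambda$, the other logarithmic term is at most $C(\log(3H/t)+|\Lambda|)$.

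Let $M_\epsilon$ be the maximum of $|\Lambda|$ on $\mathcal F$ up to level $\epsilon H$. There is at most one frontier state at each level, so
$$|\Lambda(s)-\Lambda(s_\epsilon)|\le|d(s)|+|d(s_\epsilon)|+C\epsilon\big(\log(1/\epsilon)+M_\epsilon\big),\tag{20}$$
with $C$ independent of $\epsilon$.

Choose $\epsilon_0\le1/2$ so that $C\epsilon_0\le1/2$. The function $d$ is bounded, and (19) bounds $\Lambda(s_{\epsilon_0})$. Maximizing (20) over $s$ shows that $M_{\epsilon_0}$ is bounded uniformly in $H$. Hence $n\asymp H^{1-\theta}m^\theta$ on $\mathcal F$ up to level $\epsilon_0H$. Together with (19), this gives
$$n\asymp m^\theta(m+H)^{1-\theta}\quad\text{on all of }\mathcal F.$$
For large $H$, the frontier therefore has no state with $n=1$. It follows that $n^*(1)\ge2$, and that $(m,n^*(m)-1)\in\mathcal F$ for every $m$. This proves part (a).

**Step 3: Limits of the rescaled frontier.** Interpolate $\mathcal F$ linearly, divide by $H$, and parametrize it as $(X(t),Y(t))$ with $X+Y=t$. Both coordinates are nondecreasing and 1-Lipschitz. On compact intervals of $t>0$, Step 2 keeps the curves in a compact subset of the open quadrant. Hence every sequence $H\to\infty$ has a subsequence along which the curves converge locally uniformly.

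In this scaling, the Riemann sums (7) converge locally uniformly to
$$\hat a_1(X,Y)=\frac1{\pi^*}\int_0^\infty e^{-u}\,G\Big(\frac{\omega_2Y}{\omega_1(X+\mu_1u)}\Big)\,du$$
and its symmetric counterpart $\hat a_2$. Both are nonnegative on a limit curve, by Lemma 4.

Over a compact interval of $t$, the left side of (10) and the sum of the errors are $O(1/H)$. Passing to the limit gives
$$\int\frac{\hat a_1\,dY}{\gamma_2Y}=\int\frac{\hat a_2\,dX}{\gamma_1X}$$
on every such interval. Put $P=\gamma_1X\hat a_1$ and $Q=\gamma_2Y\hat a_2$. Then $P+Q>0$, since a seller with reputation at least $1/2$ has $\hat a_i>0$. Using $X'+Y'=1$, we obtain
$$X'=\frac P{P+Q}\quad\text{almost everywhere}.\tag{21}$$

**Step 4: Uniqueness of the limit.** Let $(X,Y)$ and $(\tilde X,\tilde Y)$ be two limit curves. Suppose that $\Delta=X-\tilde X=\tilde Y-Y$ is positive at some $t_0$. While $\Delta>0$, monotonicity of $G$ gives $P\ge\tilde P$ and $Q\le\tilde Q$. By (21), $\Delta$ is nondecreasing from $t_0$ onward.

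For $t\ge\max\{1,t_0\}$, all four coordinates are of order $t$ by (19). Let $q=\omega_2Y/(\omega_1X)$. Lemma 2 gives
$$|\pi^*\hat a_1-G(q)|\le C/t,\qquad|\pi^*\hat a_2-G(1/q)|\le C/t.$$
Since $\hat a_1,\hat a_2\ge0$ and $G(1)=0$, both $q$ and $1/q$ are at most $1+C/t$. Thus $|q-1|\le C/t$ and $\hat a_i\le C/t$. The same argument applies to the other curve, so
$$0\le P,\,Q,\,\tilde P,\,\tilde Q\le C.$$

The argument of $G$ in $\hat a_1(\tilde X,\tilde Y)$ exceeds that in $\hat a_1(X,Y)$ by at least $\omega_2\Delta/(\omega_1(X+\mu_1u))$. By Lemma 2, $\hat a_1(X,Y)-\hat a_1(\tilde X,\tilde Y)\ge\Delta/(Ct)$. Hence $P-\tilde P\ge\Delta/C$. Symmetrically, $\tilde Q-Q\ge\Delta/C$. Equation (21) now gives
$$\Delta'=\frac{P\tilde Q-\tilde PQ}{(P+Q)(\tilde P+\tilde Q)}\ge\frac{(P-\tilde P)(\tilde Q-Q)}C\ge\frac{\Delta(t_0)^2}C.$$
So $\Delta\to\infty$. This contradicts $\Delta\le C(P-\tilde P)\le C$. The rescaled frontier therefore converges to a single curve $(X,Y)$.

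**Step 5: The constant.** For each fixed $\epsilon$, Step 4 gives
$$\Lambda(s_\epsilon)\longrightarrow\Lambda_\epsilon:=\gamma_2^{-1}\log\frac{Y(\epsilon)}{X(\epsilon)^\theta}.$$
Also $d(s_\epsilon)\to0$.

Let $m=o(H)$ and $s=(m,n^*(m)-1)$. By part (a), $s$ has level $o(H)$, and its second coordinate tends to infinity. Since $V_1(s)>0$, we have $0\le d(s)\le h_2(n^*(m)-1)\to0$. For $\epsilon\le\epsilon_0$, equation (20) gives
$$\limsup_{H\to\infty}|\Lambda(s)-\Lambda_\epsilon|\le C\epsilon\log(1/\epsilon).$$
Thus $\Lambda_\epsilon$ is Cauchy as $\epsilon\to0$, and $\Lambda(s)$ converges to its limit. Put
$$\kappa=\lim_{\epsilon\to0}\frac{Y(\epsilon)}{X(\epsilon)^\theta}\in(0,\infty).$$
Then $\psi(n^*(m)-1)=(1-\theta)\log H+\theta\psi(m)+\log\kappa+o(1)$. Exponentiating proves (13). ∎

## Appendix F: Proof of Corollary 1

The case $\alpha=1$ is Theorem 3, and the case $\alpha>1$ follows from Theorem 2(b). Let $\alpha<1$ and $\theta=\omega_2/\omega_1$, and take $n_0$ from (17).

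By (8), $1-a_1(2,n_0)\asymp(n_0/H)^\alpha$. Lemma 4 bounds the left side by one, so $n_0\le CH$.

For the lower bound, put $N=\lfloor\epsilon H\rfloor$ with $\epsilon\le1$. We may assume that $n_0<N$. Follow $\mathcal F$ until its second coordinate reaches $N$. By (17), this takes at most $2N$ steps, so the errors in (10) sum to at most $C$. Along the way, (8) gives $a_1\ge1-C\epsilon^\alpha$, while $a_2\le1$. Therefore
$$(1-C\epsilon^\alpha)\sum_{k=n_0}^{N-1}k^{-\alpha}\le\theta\sum_{k=1}^{N-1}k^{-\alpha}+C.$$
Fix $\epsilon$ so that $1-C\epsilon^\alpha\ge(1+\theta)/2$. Then
$$\sum_{k<n_0}k^{-\alpha}\ge\frac{1-\theta}{1+\theta}\sum_{k<N}k^{-\alpha}-C,$$
which gives $n_0\ge H/C$ for large $H$. ∎
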